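\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F_T}
\newcommand{\Fh}{\widehat{\mathbb F}_{n,T}}
\newcommand{\sh}{\widehat\sigma}
\newcommand{\one}{\mathbf 1}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cN}{\mathcal N}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\osc}{\mathrm{osc}}
\allowdisplaybreaks

\title{\bf Strong Glivenko--Cantelli Theorems for Volatility Functionals in Pure-Jump Semimartingales: Necessary and Sufficient Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We determine when the empirical occupation measure built from local power variations is uniformly consistent for a price driven by a $\beta$-stable process. For bounded monotone test functions, convergence holds almost surely as soon as the blocks shrink, the number of returns per block diverges, and the occupation time is continuous. The volatility may be any predictable process for which the model is defined. In the standard model with shrinking blocks, the last two conditions are also necessary. For unbounded test functions we obtain a necessary and sufficient integral test on the envelope. With $k_n$ returns per block, sampling interval $\Delta_n$ and power index $p$, consistency over all locally H\"older classes is equivalent to $\liminf k_n\Delta_n^{p/\beta}>0$, and uniform approximation of the block averages is equivalent to $k_n\Delta_n^{p/\beta}\to\infty$. The Glivenko--Cantelli theorems remain valid when $\beta$ is estimated and $k_n$ and $p$ are chosen from the data. These results remove the smoothness assumption of Chen, Li, Xie and Yan (2026), strengthen their mode of convergence, and replace their restriction on the block size by exact conditions.
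\end{abstract}

\section{Introduction}

The time that a latent volatility process $\sigma$ spends at different levels determines every functional of the form
\[
\int_0^T g(\sigma_t)\,dt ,
\]
from the integrated variance to occupation times and the criteria used to fit parametric models. The usual estimator splits the returns into blocks, estimates $\sigma$ on each block, and substitutes the result into the integral. This paper asks exactly when the substitution is consistent, uniformly over a class of test functions $g$, if the price is driven by a stable process.

Much is known for a Brownian driver. Jacod and Protter (2012) and Jacod and Rosenbaum (2013) treat test functions of polynomial growth, and Li, Todorov and Tauchen (2013) treat bounded discontinuous ones. The spatial localization of Li and Xiu (2016) and Li, Todorov and Tauchen (2017) removes growth restrictions. Li, Zhang and Liu (2021) prove Glivenko--Cantelli theorems by means of random brackets. For a pure-jump driver, Woerner (2007) and Todorov and Tauchen (2011, 2012) study power and exponential functions, and Yan, Chen and Li (2026) study inference at a fixed time.

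The closest work is Chen, Li, Xie and Yan (2026), henceforth CLXY. They estimate $\sigma$ from the $p$th absolute powers of $k_n\asymp\Delta_n^{-\gamma}$ returns, where $\Delta_n$ is the sampling interval. They prove uniform convergence in probability over bounded monotone, Lipschitz-in-parameter and locally H\"older classes. In their theorems the activity index $\beta\in(1,2)$ is known and $p$ is fixed. The volatility is c\`adl\`ag, locally bounded away from zero and infinity, and $\kappa$-H\"older in $L^2$, and
\begin{equation}\label{eq:clxy}
\max\Big\{\frac p\beta+(1-p)_+,\ \frac12,\ 1-(p\wedge1)\kappa\Big\}<\gamma<1 .
\end{equation}
This range depends on the unknown $\kappa$, and it collapses as either $\kappa$ or $p$ tends to zero.

We first show that the theorem for monotone functions needs no regularity of $\sigma$. If the stochastic integral exists, the estimated path converges almost surely in $L^r([0,T])$ for every $r<\beta$, whenever $k_n\to\infty$ and $k_n\Delta_n\to0$ (Theorem~\ref{th:path}). A strong Glivenko--Cantelli theorem follows (Theorem~\ref{th:gc} and Corollary~\ref{cor:mono}). For the monotone class its conditions are necessary (Theorem~\ref{th:iff}).

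We then turn to unbounded test functions, which are sensitive to the blocks that contain large jumps. We find the exact size of the largest block error (Theorem~\ref{th:max}) and bound the number of block estimates above every high level (Theorem~\ref{th:count}). The count leads to a necessary and sufficient integral test (Theorem~\ref{th:test}). In the model of CLXY, with their H\"older condition deleted, \eqref{eq:clxy} is replaced by the following ranges of $\gamma\in(0,1)$.
\begin{center}
\begin{tabular}{ll}
\toprule
Conclusion & Holds if and only if\\
\midrule
Consistency over monotone functions (continuous occupation time) & any $\gamma$\\
Consistency for $g(x)=x^r$, $0<r\le\beta$ & any $\gamma$\\
Consistency for $g(x)=x^r$, $r>\beta$ & $\gamma>\frac{p(r-\beta)}{\beta(r-p)}$\\
Consistency over all H\"older and Lipschitz-in-parameter classes & $\gamma\ge p/\beta$\\
Uniform approximation of the block averages & $\gamma>p/\beta$\\
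\bottomrule
\end{tabular}
\end{center}
For example, CLXY use $\beta=1.56$ and $p=0.68$ for the TRUMP token. With $\kappa=0.1$, condition \eqref{eq:clxy} demands $\gamma>0.93$. The true threshold is about $0.44$ in the last two rows and about $0.15$ for the integrated variance.

Our null sets do not depend on the block size, and in the Glivenko--Cantelli theorem they do not depend on $p$ either. Data-driven choices are therefore covered, including the stability-based rule of CLXY, to which their fixed-$p$ theory does not apply. We also estimate $\beta$ accurately enough for substitution, again without regularity of $\sigma$ (Theorem~\ref{th:feasible}).

Section~\ref{sec:spot} studies the spot estimator, Section~\ref{sec:func} studies the functionals, and Section~\ref{sec:conc} concludes. The Appendix contains the proofs.

\section{Recovering spot volatility in pure-jump models}\label{sec:spot}

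Section~\ref{sec:model} describes the model. Section~\ref{sec:path} proves strong consistency of the estimated path, and Section~\ref{sec:unif} describes its largest errors. We write $\Leb$ for Lebesgue measure on $[0,T]$ and $\Delta X_t$ for the jump of $X$ at $t$. Limits are as $n\to\infty$ unless stated otherwise.

\subsection{The model and the estimator}\label{sec:model}

On a filtered probability space satisfying the usual conditions, let
\[
X_t=X_0+B_t+\int_0^t\sigma_s\,dZ_s,\qquad
\E\big[e^{iu(Z_t-Z_s)}\mid\cF_s\big]=e^{-(t-s)|u|^\beta/2},
\]
where $Z$ is an adapted L\'evy process. We use three assumptions of increasing strength.

\begin{assumption}\label{a1}
The index $\beta$ lies in $(0,2]$. The process $\sigma\ge0$ is predictable, and $\int_0^T\sigma_t^\beta\,dt<\infty$ almost surely. The process $B$ is c\`adl\`ag, and for some $q\in(0,\beta)$ its paths have finite $q$-variation on $[0,T]$.
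\end{assumption}

The integrability condition is exactly what the stochastic integral requires (Rosi\'nski and Woyczy\'nski 1986; Kallenberg 1992). Thus $\sigma$ may vanish, be unbounded, be nowhere continuous, and depend on the past of $Z$ in any way. For $\beta>1$, $B$ may be any c\`adl\`ag process of finite variation.

\begin{assumption}\label{a2}
Assumption~\ref{a1} holds with $\beta<2$ and $B_t=\int_0^tb_s\,ds$, where $b$ is progressively measurable and $b=0$ if $\beta\le1$. There are stopping times $T_m\uparrow\infty$ and constants $K_m$ such that $|b_t|+\sigma_t+\sigma_t^{-1}\le K_m$ for $0<t\le T_m$.
\end{assumption}

\begin{assumption}\label{a3}
Assumption~\ref{a2} holds, and $\sigma$ is left-continuous with right limits.
\end{assumption}

Our $\sigma_t$ plays the role of $\sigma_{t-}$ in CLXY. Their model therefore satisfies all three assumptions under their boundedness condition alone.

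We observe the returns $\Delta_j^nX\equiv X_{j\Delta_n}-X_{(j-1)\Delta_n}$ for $1\le j\le T/\Delta_n$. We suppose throughout that
\begin{equation}\label{eq:mesh}
\textstyle\sum_n\Delta_n^\nu<\infty\quad\text{for some }\nu>0,
\end{equation}
as is the case for $\Delta_n=T/n$. Every null sequence has a subsequence satisfying \eqref{eq:mesh}. Hence, for arbitrary $\Delta_n\to0$ and deterministic tuning, our almost sure limits hold in probability whenever the quantity concerned is measurable.

Put $h_n\equiv k_n\Delta_n$. For $0\le i<\lfloor T/h_n\rfloor$, block $i$ consists of the indices $\cJ_i\equiv\{ik_n+1,\dots,(i+1)k_n\}$. For $p\in(0,\beta)$, the estimator of CLXY is
\begin{equation}\label{eq:est}
\sh_{n,i}\equiv a_n\Big(\sum_{j\in\cJ_i}|\Delta_j^nX|^p\Big)^{1/p},\qquad
a_n\equiv\big(c_\beta(p)\,k_n\Delta_n^{p/\beta}\big)^{-1/p}.
\end{equation}
Here
\[
c_\beta(p)\equiv\E|Z_1|^p=\frac{2^{p-p/\beta}\,\Gamma(\frac{1+p}2)\,\Gamma(1-\frac p\beta)}{\sqrt\pi\,\Gamma(1-\frac p2)}
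\]
is positive and continuous in $(\beta,p)$. The estimated path $\sh_n(t)$ equals $\sh_{n,i}$ on $[ih_n,(i+1)h_n)$, and its last value is extended up to $T$. We call a sequence $(k_n,p_n)$ \emph{admissible} if
\[
k_n\to\infty,\qquad h_n\to0,\qquad 0<\liminf p_n\le\limsup p_n<\beta .
\]

\subsection{Strong consistency without regularity}\label{sec:path}

\begin{theorem}\label{th:path}
Under Assumption~\ref{a1}, there is an event of probability one on which, for every admissible $(k_n,p_n)$ and every $r\in(0,\beta)$,
\[
\int_0^T|\sh_n(t)-\sigma_t|^r\,dt\to0 .
\]
\end{theorem}

The usual argument freezes $\sigma$ at the start of each block, which requires some continuity. We instead show that the estimator is asymptotically continuous in the integrand, path by path, for the $L^\beta$ distance. This reduces the problem to step processes. The continuity comes from a bound on the number of oscillations of a stable integral, which holds on all sampling grids at once.

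\subsection{An exact uniform approximation result}\label{sec:unif}

Fix $p$. Let $\bar\sigma^p_{n,i}\equiv h_n^{-1}\int_{ih_n}^{(i+1)h_n}\sigma_t^p\,dt$, and let $J\equiv\max_{t\le T}|\Delta X_t|$ be the size of the largest jump.

\begin{theorem}\label{th:max}
Under Assumption~\ref{a3}, almost surely, for every sequence $k_n\ge1$ with $h_n\to0$,
\begin{equation}\label{eq:exp}
\max_i\Big|\sh_{n,i}^p-\bar\sigma_{n,i}^p-a_n^p\max_{j\in\cJ_i}|\Delta_j^nX|^p\Big|=o(1+a_n^p).
\end{equation}
Consequently,
\[
\max_i\big|\sh_{n,i}^p-\bar\sigma_{n,i}^p\big|=\frac{J^p+o(1)}{c_\beta(p)\,k_n\Delta_n^{p/\beta}}+o(1),
\]
and this maximum tends to zero if and only if $k_n\Delta_n^{p/\beta}\to\infty$.
\end{theorem}

This is the sharp form of Theorem~1(ii) of CLXY. Neither the drift nor the roughness of $\sigma$ affects the threshold. The error is governed by a single jump, as it is for the maximal increment of a heavy-tailed random walk (Mikosch and Ra\v ckauskas 2010).

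Below the threshold some block estimates explode. The next result counts them.

\begin{theorem}\label{th:count}
Under Assumption~\ref{a2}, the following statements hold almost surely.
\begin{enumerate}
\item[(i)] There are finite random variables $C$, $M$ and $n_0$ such that, for all $n\ge n_0$, all block sizes $k_n$ and all $x\ge M$,
\[
\#\{i:\sh_{n,i}>x\}\le C\,(a_n/x)^\beta .
\]
\item[(ii)] Whenever $\liminf k_n/\log(1/\Delta_n)>0$, we have $\liminf_n\min_i\sh_{n,i}>0$.
\end{enumerate}
\end{theorem}

\section{Uniform estimation of volatility functionals}\label{sec:func}

Section~\ref{sec:general} gives a general Glivenko--Cantelli theorem. Sections~\ref{sec:mono} and~\ref{sec:unb} give exact conditions for monotone and for unbounded classes, and Section~\ref{sec:data} treats data-driven implementation.

As in CLXY, test functions may also depend on an observed c\`adl\`ag process $Y$ in $\mathbb R^d$. Let $\mathcal Y$ be the closure of its range on $[0,T]$. Let $Y_n(t)\equiv Y_{ih_n}$ on block $i$, extended up to $T$ in the same way as $\sh_n$. For Borel $g:[0,\infty)\times\mathcal Y\to\mathbb R$, set
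\[
\F g\equiv\int_0^Tg(\sigma_t,Y_t)\,dt,\qquad \Fh g\equiv\int_0^Tg(\sh_n(t),Y_n(t))\,dt .
\]
A function that is undefined at $x=0$ is given an arbitrary value there. For a class $\cG$ we control
\[
D_n(\cG)\equiv\sup_{g\in\cG}\int_0^T\big|g(\sh_n(t),Y_n(t))-g(\sigma_t,Y_t)\big|\,dt .
\]
This dominates $\sup_{g\in\cG}|\Fh g-\F g|$. It also dominates the corresponding error over any Borel set of times, such as a union of event windows.

\subsection{Strong uniform convergence for general test functions}\label{sec:general}

Let $\osc_g(z,\delta)$ be the oscillation of $g$ on the open ball of radius $\delta$ around $z$. We use the uniformity condition of Billingsley and Tops\o e (1967), applied path by path:
\begin{equation}\label{eq:U}\tag{U}
\lim_{\delta\downarrow0}\,\sup_{g\in\cG}\Leb\big\{t:\osc_g((\sigma_t,Y_t),\delta)>\epsilon\big\}=0\quad\text{for every }\epsilon>0 .
\end{equation}
A single function satisfies \eqref{eq:U} if it is continuous at $(\sigma_t,Y_t)$ for almost every $t$. Under Assumption~\ref{a2}, so does any class that is equicontinuous on compact subsets of $(0,\infty)\times\mathcal Y$. The class is allowed to depend on $\omega$.

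\begin{theorem}\label{th:gc}
Under Assumption~\ref{a1}, there is an event of probability one on which the following holds. For every admissible $(k_n,p_n)$ and every class $\cG$ that satisfies \eqref{eq:U} and
\[
|g(x,y)|\le C(1+x^r),\qquad g\in\cG,
\]
for some $C<\infty$ and $r\in(0,\beta)$, we have $D_n(\cG)\to0$.
\end{theorem}

The step from Theorem~\ref{th:path} to Theorem~\ref{th:gc} is a familiar argument, in the spirit of Billingsley and Tops\o e (1967) and Li, Zhang and Liu (2021). For $\beta<2$, Corollary~\ref{cor:mom} below shows that $r=\beta$ cannot be allowed.

\subsection{Exact conditions for bounded monotone functions}\label{sec:mono}

Let $\cG_M$ be the class of monotone functions $g:[0,\infty)\to[0,1]$. Let $F_T(x)\equiv\Leb\{t:\sigma_t\le x\}$, $x\in\mathbb R$, be the occupation time.

\begin{corollary}\label{cor:mono}
Under Assumption~\ref{a1}, almost surely on the event that $F_T$ is continuous, for every admissible $(k_n,p_n)$,
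\begin{equation}\label{eq:mono}
\sup_{g\in\cG_M}\big|\Fh g-\F g\big|\to0 .
\end{equation}
\end{corollary}

A monotone function is a mixture of indicators of half-lines. The supremum in \eqref{eq:mono} therefore equals the Kolmogorov distance between the two occupation measures, and in particular it is measurable. Theorem~\ref{th:path} also gives weak convergence of these measures. So the empirical quantiles converge almost surely at every continuity point of the quantile function, even when $F_T$ has jumps.

Corollary~\ref{cor:mono} contains Theorem~3 of CLXY. The next result shows that neither $k_n\to\infty$ nor the continuity of $F_T$ can be dropped.

\begin{theorem}\label{th:iff}
Let Assumption~\ref{a2} hold, fix $p\in(0,\beta)$, and let $k_n$ be deterministic with $h_n\to0$. The following are equivalent:
\begin{enumerate}
\item[(a)] \eqref{eq:mono} holds almost surely;
\item[(b)] \eqref{eq:mono} holds in probability;
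\item[(c)] $k_n\to\infty$ and $F_T$ is almost surely continuous.
\end{enumerate}
\end{theorem}

No other estimator $\widetilde F_n$ can dispense with continuity. To see this, take $B=0$ and $\sigma\equiv s$. The events $\{\sup_x|\widetilde F_n(x)-T\one_{\{x\ge s\}}|<T/2\}$ are disjoint for different $s$, while the laws of the returns are mutually equivalent. Hence, outside a countable set of values of $s$, the error is almost surely at least $T/2$ for every $n$.

\subsection{Exact conditions for unbounded classes}\label{sec:unb}

Fix $p\in(0,\beta)$. For a nondecreasing envelope $G:[0,\infty)\to[0,\infty)$, define
\[
\Lambda_n(G)\equiv a_n^\beta\int_1^\infty\big(1\wedge h_nG(x)\big)\,x^{-\beta-1}\,dx .
\]
Call $\cG$ \emph{locally bounded} if it is uniformly bounded on compact subsets of $(0,\infty)\times\mathcal Y$.

\begin{theorem}\label{th:test}
Let Assumption~\ref{a2} hold.
\begin{enumerate}
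\item[(i)] Almost surely, for every admissible $k_n$, every $G$ with $\Lambda_n(G)\to0$, and every class $\cG$ that satisfies \eqref{eq:U} and $\sup_{g\in\cG}|g(x,y)|\le G(x)$, we have $D_n(\cG)\to0$. If $\liminf k_n/\log(1/\Delta_n)>0$, it suffices that $\cG$ be locally bounded and that the envelope bound hold for $x\ge1$.
\item[(ii)] Conversely, let $k_n$ be deterministic and admissible, and let $G$ be deterministic and continuous. If $\Fh G\to\F G$ in probability, then $\Lambda_n(G)\to0$.
\end{enumerate}
\end{theorem}

The test involves neither $b$ nor $\sigma$, and its necessity holds in every model satisfying Assumption~\ref{a2}. We draw two consequences. In both, $k_n$ is deterministic and admissible.

\begin{corollary}\label{cor:all}
Under Assumption~\ref{a2}, the following are equivalent:
\begin{enumerate}
\item[(a)] $\liminf k_n\Delta_n^{p/\beta}>0$;
\item[(b)] almost surely, $D_n(\cG)\to0$ for every locally bounded class satisfying \eqref{eq:U};
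\item[(c)] $\Fh g\to\F g$ in probability for every locally Lipschitz $g:(0,\infty)\to\mathbb R$.
\end{enumerate}
\end{corollary}

Statement (b) covers the random test functions in Theorem~2 of CLXY and the Lipschitz-in-parameter classes in their Theorem~4. It also covers the H\"older classes in their Theorem~6, once $g(1)$ is subtracted from each $g$. The suprema over these classes are measurable, by separability of the continuous functions under locally uniform convergence. Each of the three theorems implies (c), so (a) is the exact condition for all of them. Their argmax consistency theorem uses only uniform convergence of the criterion, and it therefore also holds under (a). Note that at $\gamma=p/\beta$ the functionals are consistent although the uniform approximation of Theorem~\ref{th:max} fails.

\begin{corollary}[Occupational moments]\label{cor:mom}
Let Assumption~\ref{a2} hold and let $g(x)=x^r$ with $r>0$. If $r<\beta$, then $\Fh g\to\F g$ almost surely. If $r\ge\beta$, this convergence holds, almost surely or in probability, if and only if
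\[
k_n^{\beta/p-1}/\log(1/\Delta_n)\to\infty\quad(r=\beta),\qquad
k_n^{r/p-1}\Delta_n^{r/\beta-1}\to\infty\quad(r>\beta).
\]
If $r>\beta$ and Assumption~\ref{a3} holds, then almost surely
\begin{equation}\label{eq:bias}
\Fh g-\F g=h_na_n^r\Big(\sum_{t\le T}|\Delta X_t|^r+o(1)\Big)+o(1).
\end{equation}
\end{corollary}

For $r=2$, \eqref{eq:bias} shows that blocks that are too short add a multiple of the quadratic variation of the price to the estimated integrated variance.

\subsection{Data-driven choice of the activity index and the tuning}\label{sec:data}

The factor $\Delta_n^{-1/\beta}$ in \eqref{eq:est} makes mere consistency of an estimator of $\beta$ insufficient. Its error must be $o(1/\log(1/\Delta_n))$. Todorov and Tauchen (2011) estimate $\beta$ by comparing power variations at two frequencies in a fixed ratio. We let the ratio diverge polynomially, so that a law of large numbers already gives the required accuracy.

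Fix $p_0\in(0,\beta)$ and put $\ell_n\equiv\lfloor\Delta_n^{-1/2}\rfloor$. Define
\[
V(\delta)\equiv\delta\sum_{1\le j\le T/\delta}|X_{j\delta}-X_{(j-1)\delta}|^{p_0},\qquad
\widehat\beta_n\equiv2\wedge\frac{p_0\log\ell_n}{\log\{V(\ell_n\Delta_n)/V(\Delta_n)\}} .
\]
Let $\widetilde\sigma_n$ be the estimator \eqref{eq:est} computed with $(\widehat\beta_n,p_n)$ in place of $(\beta,p)$. It may be defined arbitrarily when $\widehat\beta_n$ is undefined or at most $p_n$.

\begin{theorem}\label{th:feasible}
Let Assumption~\ref{a1} hold with $\int_0^T\sigma_t^\beta dt>0$ almost surely. Then
\[
(\widehat\beta_n-\beta)\log(1/\Delta_n)\to0\quad\text{almost surely},
\]
and Theorems~\ref{th:path} and~\ref{th:gc} and Corollary~\ref{cor:mono} hold for $\widetilde\sigma_n$. Under Assumption~\ref{a2}, Theorem~\ref{th:test}(i) also holds for $\widetilde\sigma_n$, for every admissible $(k_n,p_n)$ with $p_n\le p$ eventually. Here $\Lambda_n$ is computed at $(\beta,p)$.
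\end{theorem}

The rule of CLXY selects $p_n$ between a fixed bound $p_1>0$ and approximately $\widehat\beta_n/2$. If $p_1<\beta/2$, the selected sequence is admissible, and it eventually lies below any $p>\beta/2$. Theorem~\ref{th:feasible} thus proves strong consistency of their procedure with the preliminary estimator $\widehat\beta_n$.

\section{Concluding remarks}\label{sec:conc}

Uniform consistency of the empirical occupation measure does not depend on the smoothness of volatility. For bounded monotone functions, any diverging block size with shrinking blocks will do. For unbounded functions, the only further obstruction at infinity comes from large price jumps, and $\Lambda_n$ measures it exactly.

For general classes we have used \eqref{eq:U} only as a sufficient condition, and we have not determined the exact growth allowed at zero when $k_n=o(\log(1/\Delta_n))$. Rates and limit distributions, which will require quantitative assumptions on $\sigma$, are not addressed here.

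\appendix
\section{Proofs}

We drop the index $n$ from $\Delta_n,k_n,h_n$ and take $\Delta<1$. We write $c_p\equiv c_\beta(p)$, $\alpha\equiv\beta/p>1$, and
\[
\eta_j\equiv\Delta^{-1/\beta}\Delta_j^nX,\qquad\zeta_j\equiv\Delta^{-1/\beta}\Delta_j^nZ .
\]
The $\zeta_j$ are independent copies of $Z_1$. The symbols $\P_j$ and $\E_j$ denote conditioning on $\cF_{j\Delta}$, and $H\cdot Z$ denotes the stochastic integral. Positive constants $C$ and $c$ may change from line to line. ``Eventually'' means almost surely for all large $n$. By \eqref{eq:mesh} and the Borel--Cantelli lemma, events of probability $O(\Delta^\nu)$ eventually fail to occur.

Under Assumption~\ref{a2} we may replace $(b,\sigma)$ by $(0,1)$ after $T_m$. This changes nothing on $\{T_m>T\}$ and preserves Assumption~\ref{a3}. Almost sure statements therefore need only be proved in the \emph{bounded case}, in which $|b|$, $\sigma$ and $\sigma^{-1}$ are at most a constant $K$.

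\subsection{Preliminary lemmas}

The first lemma is a form of the inequalities of Freedman (1973).

\begin{lemma}\label{l:freed}
Let $(U_l)$ be adapted to a filtration $(\mathcal H_l)$, with values in $[0,L]$. Put $S=\sum_lU_l$ and $\bar S=\sum_l\E[U_l\mid\mathcal H_{l-1}]$. For $\lambda\in(0,1)$ and $t>0$, with probability at least $1-2e^{-t}$,
\[
(1-\lambda)\bar S-Lt/\lambda\le S\le(1+\lambda)\bar S+Lt/\lambda .
\]
\end{lemma}

\begin{proof}
By convexity, $e^{\theta U_l/L}\le1+(e^\theta-1)U_l/L$. Hence $\exp\{\theta S_l/L-(e^\theta-1)\bar S_l/L\}$, formed from the partial sums, is a supermartingale. Apply the maximal inequality with $\theta=\pm\lambda$, and use $e^\theta-1\le\theta+\theta^2$.
\end{proof}

Upper bounds like the next one go back to Gin\'e and Marcus (1983) and Rosi\'nski and Woyczy\'nski (1986).

\begin{lemma}\label{l:tail}
Let $\tau\le T$ be a stopping time and let $H$ be predictable, with $A\equiv\int_\tau^T|H_s|^\beta ds<\infty$. Put $W\equiv\int_\tau^TH_s\,dZ_s$.
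\begin{enumerate}
\item[(i)] For $x>0$, $\P(|W|\ge x\mid\cF_\tau)\le C_\beta\,\E[1\wedge Ax^{-\beta}\mid\cF_\tau]$. Hence $\E[|W|^p\mid\cF_\tau]\le C\,\E[A^{p/\beta}\mid\cF_\tau]$ for $0<p<\beta$.
\item[(ii)] If $\beta<2$ and $K^{-1}\le A\le K$, then $\P(|W|>x\mid\cF_\tau)\ge c_{\beta,K}\,x^{-\beta}$ for $x\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
All expectations are conditional on $\cF_\tau$. By It\^o's formula, $\exp\{iu\int_\tau^tH\,dZ+\frac12|u|^\beta\int_\tau^t|H|^\beta ds\}$ is a local martingale. If $A$ is bounded, it is a bounded martingale, and so
\begin{equation}\label{eq:cos}
\E\big[(1-\cos uW)\,e^{|u|^\beta A/2}\big]=\E\big[e^{|u|^\beta A/2}-1\big].
\end{equation}

(i) Stop the integral when $\int|H|^\beta ds$ reaches $x^\beta$, and call the result $W'$. For $|u|\le2/x$, \eqref{eq:cos} gives $\E[1-\cos uW']\le C\,\E[1\wedge Ax^{-\beta}]$. The average of $1-\cos uW'$ over $u\in[0,2/x]$ is at least $\frac12\one\{|W'|\ge x\}$. Since $W=W'$ unless $A\ge x^\beta$, the tail bound follows. Integrating it against $px^{p-1}dx$ gives the moment bound.

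(ii) For $0<u\le1$, \eqref{eq:cos} gives $\E[1-\cos uW]\ge cu^\beta$. By (i), $\E[W^2;|W|\le x]\le Cx^{2-\beta}$. Therefore $2\P(|W|>x)\ge cu^\beta-Cu^2x^{2-\beta}$. Take $u=\epsilon/x$ with $\epsilon$ small.
\end{proof}

For a c\`adl\`ag path $f$ on $[0,T]$, let $\cN(f,u)$ be the largest number of disjoint intervals $(s,t]$ with $|f_t-f_s|>u$. It is finite for $u>0$ and zero for large $u$. Put
\[
\Phi(f)\equiv\limsup_{u\downarrow0}u^\beta\cN(f,u).
\]
Since $\cN(f+f',2u)\le\cN(f,u)+\cN(f',u)$, we have $\Phi(f+f')\le2^\beta(\Phi(f)+\Phi(f'))$. Also $\Phi(B)=0$, because $\cN(B,u)=O(u^{-q})$. Counting oscillations by stopping times, as we do next, is a classical device (L\'epingle 1976; Pisier and Xu 1988).

\begin{lemma}\label{l:osc}
\begin{enumerate}
\item[(i)] If $H$ is predictable and $\int_0^T|H_t|^\beta dt<\infty$, then $\Phi(H\cdot Z)\le C_\beta\int_0^T|H_t|^\beta dt$ almost surely. In particular, $\Phi(X)<\infty$.
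\item[(ii)] For every c\`adl\`ag $f$ and $0<r<\beta$,
\[
\limsup_n\Delta^{1-r/\beta}\sum_j|\Delta_j^nf|^r\le C_{\beta,r,T}\,\Phi(f)^{r/\beta}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $W=H\cdot Z$, $\tau_0=0$ and $\tau_l=\inf\{t>\tau_{l-1}:|W_t-W_{\tau_{l-1}}|>u\}\wedge T$. Put
\[
U_l=\one\{|W_{\tau_l}-W_{\tau_{l-1}}|\ge u\},\qquad U_l'=1\wedge u^{-\beta}\int_{\tau_{l-1}}^{\tau_l}|H_s|^\beta ds .
\]
Suppose $|W_t-W_s|>2u$ and $\tau_{l-1}\le s<\tau_l$. Then $|W_t-W_{\tau_{l-1}}|>u$, so $\tau_l\in(s,t]$ and $U_l=1$. Hence $\cN(W,2u)\le\sum_lU_l$.

Lemma~\ref{l:tail}(i) gives $\E[U_l\mid\cF_{\tau_{l-1}}]\le C\,\E[U_l'\mid\cF_{\tau_{l-1}}]$. Apply Lemma~\ref{l:freed} to both sequences, with $\lambda=1/2$ and $t=u^{-\beta/2}$. Outside an event of probability $4\exp(-u^{-\beta/2})$,
\[
\cN(W,2u)\le C\sum_lU_l'+Cu^{-\beta/2}\le Cu^{-\beta}\int_0^T|H_s|^\beta ds+Cu^{-\beta/2}.
\]
The Borel--Cantelli lemma along dyadic $u$ and the monotonicity of $\cN$ in $u$ give the claim.

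(ii) Let $\phi>\Phi(f)$, so that $\cN(f,u)\le\phi u^{-\beta}$ for $u\le u_0$. Then
\[
\sum_j|\Delta_j^nf|^r\le\int_0^\infty ru^{r-1}\Big(\frac T\Delta\wedge\phi u^{-\beta}\Big)du+\int_{u_0}^\infty ru^{r-1}\cN(f,u)\,du .
\]
The first integral equals $\frac\beta{\beta-r}\phi^{r/\beta}(T/\Delta)^{1-r/\beta}$. The second is finite and does not depend on $n$.
\end{proof}

\begin{lemma}\label{l:bdd}
In the bounded case the following hold, with constants that do not depend on $n$, $j$, $k$ or $i$.
\begin{enumerate}
\item[(i)] $cx^{-\beta}\le\P_{j-1}(|\eta_j|>x)\le Cx^{-\beta}$ for $x\ge1$.
\item[(ii)] There is a function $\psi$, with $\psi(\epsilon)\to0$ as $\epsilon\downarrow0$, such that $\P_{j-1}(|\eta_j-z|\le\epsilon)\le\psi(\epsilon)$ for every $\cF_{(j-1)\Delta}$-measurable $z$.
\item[(iii)] There is $M_0\ge1$ such that, for every $D>0$, some $\delta>0$ and $C_D<\infty$ satisfy
\[
\P_{ik}\Big(\sum_{j\in\cJ_i}(|\eta_j|^p\wedge\delta z)\ge z\Big)\le C_Dz^{-D}\quad\text{for all }z\ge M_0k .
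\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $0<t-s\le1$ let $W=(X_t-X_s)/(t-s)^{1/\beta}$. The drift contributes at most $K$ to $|W|$. So Lemma~\ref{l:tail} gives
\begin{equation}\label{eq:two}
cx^{-\beta}\le\P(|W|>x\mid\cF_s)\le Cx^{-\beta},\qquad x\ge1,
\end{equation}
and the upper bound extends to all $x>0$.

(ii) Choose $x_0\ge1$ with $Cx_0^{-\beta}\le1/2$. If $|z|>x_0+2$, then $|W-z|\le2$ forces $|W|>x_0$. Otherwise it forces $|W|\le x_0+4$. By \eqref{eq:two}, there is thus $c_1>0$ such that $\P(|W-z|\le2\mid\cF_s)\le1-c_1$ for all $\cF_s$-measurable $z$.

Now fix $\rho\in(0,1/2]$ and an integer $L$. Put
\[
t_l=(j-\rho^l)\Delta,\qquad d_l=(t_{l+1}-t_l)^{1/\beta},\qquad w=X_{t_0}+\Delta^{1/\beta}z .
\]
The events $E_l=\{|X_{t_{l+1}}-w|\le2d_l\}$ satisfy $\P(E_l\mid\cF_{t_l})\le1-c_1$. Let $\epsilon^\beta\le(1-\rho)\rho^{L-1}$ and $l<L$. If $|\eta_j-z|\le\epsilon$ and $E_l$ fails, then $|X_{j\Delta}-X_{t_{l+1}}|>d_l$. By \eqref{eq:two}, this has conditional probability at most $2C\rho$. Therefore
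\[
\P_{j-1}(|\eta_j-z|\le\epsilon)\le(1-c_1)^L+2CL\rho .
\]
Choose $L$ large and then $\rho$ small.

(iii) We use the truncation argument of Fuk and Nagaev (see Nagaev 1979). Fix $s\in(1,2\wedge\alpha)$. By (i), $\E_{j-1}|\eta_j|^p$ and $\E_{j-1}|\eta_j|^{ps}$ are at most some $C_0\ge1$. Take $M_0=2C_0$ and $L=\delta z$. For $0\le U\le L$ and $\theta\ge0$, the exponential series gives $e^{\theta U}\le1+\theta U+(U/L)^se^{\theta L}$. The probability in (iii) is therefore at most
\[
\exp\big(-\theta z/2+C_0kL^{-s}e^{\theta L}\big).
\]
With $e^{\theta L}=z^{s-1}$, this is at most $\exp(C_0\delta^{-s})\,z^{-(s-1)/(2\delta)}$. Take $\delta=(s-1)/(2D)$.
\end{proof}

The last lemma is deterministic. Write $z_n(t)=(\sh_n(t),Y_n(t))$ and $z(t)=(\sigma_t,Y_t)$.

\begin{lemma}\label{l:det}
Suppose that $h\to0$, that $\sh_n\to\sigma$ in Lebesgue measure, and that $\cG$ satisfies \eqref{eq:U}. Suppose also that $|g(z_n(t))|+|g(z(t))|\le e_n(t)$ for all $g\in\cG$, where $\limsup_n\int_0^T(e_n-L)_+dt\to0$ as $L\to\infty$. Then $D_n(\cG)\to0$.
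\end{lemma}

\begin{proof}
We have $Y_n(t)\to Y_t$ at every continuity point of $Y$, so $z_n\to z$ in measure. Moreover,
\[
D_n(\cG)\le\epsilon T+L\,\Leb\{\|z_n-z\|\ge\delta\}+L\sup_{g\in\cG}\Leb\{\osc_g(z,\delta)>\epsilon\}+\int_0^T(e_n-L)_+dt .
\]
Let $n\to\infty$, then $\delta\to0$, and finally $\epsilon\to0$ and $L\to\infty$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:spot}}

\begin{proof}[Proof of Theorem~\ref{th:path}]
Write $\sh_n[f]$ for the estimated path computed from the increments of $f$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\int_0^T\sh_n[f]^r\,dt\le2c_p^{-r/p}\,\Delta^{1-r/\beta}\sum_j|\Delta_j^nf|^r,\qquad r\ge p .
\end{equation}
For $0<\rho\le1\wedge p$, the $\rho$th power of the $\ell^p$ quasi-norm is subadditive, so
\begin{equation}\label{eq:sub}
\big|\sh_n[f]^\rho-\sh_n[f']^\rho\big|\le\sh_n[f-f']^\rho .
\end{equation}
Only countably many null sets arise below, and none depends on $(k_n,p_n)$.

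\emph{Step 1: the driver.} For a function $\phi$ put
\[
W_n(\phi,k)\equiv\Delta\sum_i\Big|\sum_{j\in\cJ_i}\big(\phi(\zeta_j)-\E\phi(Z_1)\big)\Big| .
\]
If $0\le\phi\le L$, then $\E W_n(\phi,k)\le TLk^{-1/2}$, and changing one $\zeta_j$ changes $W_n$ by at most $L\Delta$. The bounded differences inequality (McDiarmid 1989) gives
\[
\P\big(W_n(\phi,k)>TLk^{-1/2}+\Delta^{1/4}\big)\le\exp\big(-2\Delta^{-1/2}/(TL^2)\big).
\]
Take a union bound over $k\le T/\Delta$. Almost surely, then, $W_n(\phi,k_n)\to0$ for all sequences $k_n\to\infty$ and all $\phi(z)=|z|^{p'}\wedge L$ with positive rational $p'$ and $L$.

Fix an admissible sequence and $r\in(\limsup p_n,\beta)$. Every subsequence has a further subsequence along which $p_n$ converges. Along it, for any $\epsilon>0$, one of these functions $\phi$ satisfies $\big||z|^{p_n}-\phi(z)\big|\le\epsilon(1+|z|^r)$ for all $z$ and all large $n$. By Lemma~\ref{l:osc}, $\Delta\sum_j|\zeta_j|^r$ is bounded. Hence $W_n(|\cdot|^{p_n},k_n)\to0$.

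This quantity equals $c_{p_n}\int|\sh_n[Z]^{p_n}-1|\,dt$, where the integral is over the complete blocks. Thus $\sh_n[Z]\to1$ in Lebesgue measure.

\emph{Step 2: step processes.} Let $H\ge0$ be bounded, predictable, and constant on the cells of a finite deterministic partition. On each block inside a cell, $\sh_n[H\cdot Z]=H\,\sh_n[Z]$. Hence $\sh_n[H\cdot Z]\to H$ in measure.

\emph{Step 3: approximation.} There are such step processes $H^l$ with $\int_0^T|\sigma-H^l|^\beta dt\to0$ almost surely. Indeed, it suffices to truncate $\sigma$, approximate in $L^2(dt\times d\P)$, and pass to a subsequence. Let $R^l=X-H^l\cdot Z$. By Lemma~\ref{l:osc} and \eqref{eq:jensen},
\begin{equation}\label{eq:rem}
\limsup_n\int_0^T\sh_n[R^l]^r\,dt\le C\Big(\int_0^T|\sigma_t-H^l_t|^\beta dt\Big)^{r/\beta},
\end{equation}
and the right side tends to zero as $l\to\infty$. Together with Step 2 and \eqref{eq:sub}, applied with a fixed $\rho<1\wedge\liminf p_n$, this gives $\sh_n\to\sigma$ in measure.

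Finally, \eqref{eq:jensen} with $f=X$ shows that $\sh_n$ is bounded in $L^r$ for every $r<\beta$ close to $\beta$. Vitali's theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:max}]
We work in the bounded case. Put $L_n=\Delta^{-p/\beta}$ and $s_j=\Delta^{-1}\int_{(j-1)\Delta}^{j\Delta}\sigma_t^pdt$. After multiplication by $c_pk$, \eqref{eq:exp} becomes
\begin{equation}\label{eq:goal}
\sum_{j\in\cJ_i}\big(|\eta_j|^p-c_ps_j\big)-\max_{j\in\cJ_i}|\eta_j|^p=o(k+L_n)\quad\text{uniformly in }i .
\end{equation}
Fix $\theta\in(p/\beta,1)$, and put
\[
U_j=|\eta_j|^p\wedge L_n^\theta,\qquad\bar U_j=\E_{j-1}U_j,\qquad O_j=|\eta_j|^p-U_j,\qquad t_n=\log^2(1/\Delta).
\]

\emph{Step 1: fluctuations.} We have $\bar U_j\le C$. Apply Lemma~\ref{l:freed} with $t=t_n$ and $\lambda=1/t_n$ to each of the $O(\Delta^{-2})$ pairs $(k,i)$. Eventually, for all of them,
\[
\Big|\sum_{j\in\cJ_i}(U_j-\bar U_j)\Big|\le Ck/t_n+L_n^\theta t_n^2=o(k+L_n).
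\]

\emph{Step 2: conditional means.} Fix rational $\epsilon,\delta>0$. Let $v_j$ be the right limit of $\sigma$ at $(j-1)\Delta$. Let $w_j$ be the indicator that $|\sigma_t-v_j|>\delta$ for some $t\in((j-1)\Delta,j\Delta]$. Lemma~\ref{l:tail}(i) gives, uniformly in $j$,
\[
\E_{j-1}|\eta_j-v_j\zeta_j|^p\le C(\delta^p+\E_{j-1}w_j)+o(1),
\]
where the last term accounts for the drift. We also have
\[
\big||x+e|^p-|x|^p\big|\le\epsilon|x|^p+C_\epsilon|e|^p,\qquad\E_{j-1}O_j=o(1),\qquad|s_j-v_j^p|\le C(\delta+w_j),
\]
the middle bound by Lemma~\ref{l:bdd}(i). Therefore
\[
\sum_{j\in\cJ_i}|\bar U_j-c_ps_j|\le k\big(C\epsilon+C_\epsilon\delta^p+C\delta+o(1)\big)+C_\epsilon\sum_{j\le T/\Delta}(w_j+\E_{j-1}w_j).
\]
By Assumption~\ref{a3}, $(0,T]$ is a finite union of intervals $(u,u']$ on each of which $\sigma$ oscillates by at most $\delta$. So $\sum_jw_j$ is bounded in $n$ on each path. Lemma~\ref{l:freed} then gives $\sum_j\E_{j-1}w_j=O(t_n)=o(L_n)$ almost surely. Letting $\delta\to0$ and then $\epsilon\to0$ shows that the left side is $o(k+L_n)$.

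\emph{Step 3: large returns.} By Lemma~\ref{l:bdd}(i), $\P_{j-1}(O_j>0)\le C\Delta^\theta$. The probability that a given run of $\lceil L_n\rceil$ consecutive indices contains at least $R$ indices with $O_j>0$ is thus at most $(C\Delta^{\theta-p/\beta})^R$. For a large fixed $R$, eventually no run does. Each block then contains at most $R(1+k/L_n)$ such indices.

Let $\epsilon_n$ be the maximum over blocks of the second largest $|\Delta_j^nX|$ in the block, with $\epsilon_n=0$ if $k=1$. Since $X$ is c\`adl\`ag and $h\to0$, we have $\epsilon_n\to0$. As $O_j\le L_n|\Delta_j^nX|^p$,
\[
0\le\sum_{j\in\cJ_i}O_j-\max_{j\in\cJ_i}O_j\le R(L_n+k)\epsilon_n^p .
\]
Also, $\max_jO_j$ and $\max_j|\eta_j|^p$ differ by at most $L_n^\theta$. The three steps prove \eqref{eq:goal}.

Almost surely $X$ has no jump at $T$, so $\max_i\max_{j\in\cJ_i}|\Delta_j^nX|\to J$. Moreover $J>0$, because $\Delta X_t=\sigma_t\Delta Z_t$. The remaining claims follow.
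\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:count}]
We work in the bounded case.

(i) Let $S_i=\sum_{j\in\cJ_i}|\eta_j|^p$ and $z=c_pkx^p$. Then $\sh_{n,i}>x$ means $S_i>z$, and $(a_n/x)^\beta=\Delta^{-1}z^{-\alpha}$. By monotonicity in $z$, it suffices to prove that eventually
\begin{equation}\label{eq:Q}
\#\{i:S_i>z\}\le C(\omega)\,\Delta^{-1}z^{-\alpha}
\end{equation}
for all $k$ and all powers of two $z\ge M_0k$. Take $D=2\alpha(\nu+2)$ in Lemma~\ref{l:bdd}(iii), with the corresponding $\delta$.

Suppose first that $z^\alpha\le\Delta^{-1/2}$. Parts (i) and (iii) of Lemma~\ref{l:bdd} give
\[
\P_{ik}(S_i>z)\le Ck(\delta z)^{-\alpha}+C_Dz^{-D}\le Ckz^{-\alpha}.
\]
The sum of these probabilities over the blocks is at most $C\Delta^{-1}z^{-\alpha}$. Apply Lemma~\ref{l:freed} with $\lambda=1/2$ and $t=\Delta^{-1/2}\le\Delta^{-1}z^{-\alpha}$. There are only polynomially many pairs $(k,z)$ in this range, so \eqref{eq:Q} eventually holds for all of them.

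Suppose now that $z^\alpha>\Delta^{-1/2}$. The probability that $\sum_{j\in\cJ_i}(|\eta_j|^p\wedge\delta z)\ge z$ for some $(k,i,z)$ in this range is at most $C\Delta^{-2+D/(2\alpha)}=C\Delta^\nu$. Eventually, therefore, every block with $S_i>z$ contains an index with $|\eta_j|^p>\delta z$. Hence
\[
\#\{i:S_i>z\}\le\cN\big(X,(\delta z)^{1/p}\Delta^{1/\beta}\big)\le\delta^{-\alpha}\Delta^{-1}z^{-\alpha}\sup_{u>0}u^\beta\cN(X,u).
\]
The supremum is finite by Lemma~\ref{l:osc}(i).

(ii) By Lemma~\ref{l:bdd}(ii), the probability that at least half of the $|\eta_j|$ in a block are at most $\epsilon$ is bounded by $(2\sqrt{\psi(\epsilon)})^k$. Given an integer $l$, choose $\epsilon$ with $2\sqrt{\psi(\epsilon)}\le e^{-l(\nu+2)}$. Eventually this happens for no pair $(k,i)$ with $k\ge l^{-1}\log(1/\Delta)$. For all such pairs, $\sh_{n,i}^p\ge\epsilon^p/(2c_p)$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:func}}

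\begin{proof}[Proof of Theorem~\ref{th:gc} and Corollary~\ref{cor:mono}]
By Theorem~\ref{th:path}, the functions $e_n=C(2+\sh_n^r+\sigma^r)$ are uniformly integrable. So Lemma~\ref{l:det} gives the theorem.

For $g\in\cG_M$, a $2\delta$-separated subset of $\{x:\osc_g(x,\delta)>\epsilon\}$ has at most $1/\epsilon$ points. This set is therefore covered by at most $1/\epsilon$ intervals of length $4\delta$. If $F_T$ is continuous, it is uniformly continuous, and \eqref{eq:U} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:iff}]
Corollary~\ref{cor:mono} gives (c)$\Rightarrow$(a), and (a)$\Rightarrow$(b) is clear. Assume (b).

Let $i<i'$, and condition on the past of the last return $\eta_j$ of block $i'$. The equality $\sh_{n,i}=\sh_{n,i'}$ leaves at most two possible values for $\eta_j$. By Lemma~\ref{l:bdd}(ii) and localization, the block estimates are therefore almost surely distinct. So every atom of $\Fh$ has mass at most $2h$. If $\F$ has an atom of mass $\mu$ at $x$, the functions $\one_{[0,x]}$ and $\one_{[0,x)}$ show that the supremum in \eqref{eq:mono} is at least $\mu/2-h$. Hence $F_T$ is almost surely continuous.

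Suppose that $k_n=k$ is constant along a subsequence, and work along it. Let $\rho=1\wedge(p/2)$ and
\[
\mu_k=\E\Big[\Big(\frac1{c_pk}\sum_{j=1}^k|\zeta_j|^p\Big)^{\rho/p}\Big].
\]
The strict Jensen inequality gives $\mu_k<1$. For a step process $H$, the weak law of large numbers on each cell gives $\int\sh_n[H\cdot Z]^\rho dt\to\mu_k\int H^\rho dt$ in probability. The boundedly many blocks that meet cell boundaries contribute $O_\P(h)$, by Lemma~\ref{l:tail}(i). The bounds \eqref{eq:sub} and \eqref{eq:rem} do not use $k_n\to\infty$, and they extend this limit to
\[
\int_0^T\sh_n(t)^\rho dt\to\mu_k\int_0^T\sigma_t^\rho dt\quad\text{in probability}.
\]
On the other hand, (b) gives almost sure weak convergence of $\Fh$ to $\F$ along a further subsequence. Since $\int\sh_n^p\,dt$ is bounded by \eqref{eq:jensen}, this forces $\int\sh_n^\rho dt\to\int\sigma^\rho dt>0$, a contradiction.
\end{proof}

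\begin{proof}[Proof of Theorem~\ref{th:test}]
Put
\[
R_n(M)\equiv\int_0^TG(\sh_n(t))\one\{\sh_n(t)>M\}\,dt .
\]
We use the following consequence of the layer-cake formula. Let $\phi\ge0$ be nondecreasing and zero on $[0,M]$. If a finite measure $m$ satisfies $m(x,\infty)\le Ax^{-\beta}$ for all $x\ge M$, then $\int\phi\,dm\le A\beta\int\phi(x)x^{-\beta-1}dx$. The same holds with both inequalities reversed.

(i) Let $M$ exceed $1$, $\sup_t\sigma_t$, and the level in Theorem~\ref{th:count}(i). Apply the layer-cake bound to the counting measure of the block estimates:
\[
\sum_i\big(1\wedge hG(\sh_{n,i})\big)\one\{\sh_{n,i}>M\}\le C\beta\Lambda_n(G)\to0 .
\]
Once this sum is below one, no term is truncated. Hence $R_n(M)\le2C\beta\Lambda_n(G)\to0$. Theorem~\ref{th:path} and Lemma~\ref{l:det}, with $e_n=2G(M)+G(\sh_n)\one\{\sh_n>M\}$, give $D_n(\cG)\to0$.

If $\liminf k_n/\log(1/\Delta)>0$, then by Theorem~\ref{th:count}(ii) both $\sh_n$ and $\sigma$ eventually exceed some $\epsilon>0$. It then suffices to replace $G(M)$ by a bound for $\cG$ on $[\epsilon,M]\times\mathcal Y$.

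(ii) Let $\Omega_M=\{\sup_{0<t\le T}\sigma_t<M\}$. On $\Omega_M$, Theorem~\ref{th:gc} applies to $G\one_{[0,M]}$. The hypothesis therefore gives
\begin{equation}\label{eq:Rn}
R_n(M)\one_{\Omega_M}\to0\quad\text{in probability, for every }M .
\end{equation}

\emph{Step 1: very large values.} Fix $y>0$. The expected number of jumps of $X$ larger than $y$ in absolute value is $cy^{-\beta}\E\int_0^T\sigma_t^\beta dt>0$. So $\{J>y\}\cap\Omega_M$ has positive probability for some $M$. On this event, $\max_i\sh_{n,i}\ge a_ny$ for large $n$, and then
\[
hG(a_ny)\le hG(M)+R_n(M).
\]
The left side is deterministic, so by \eqref{eq:Rn} it tends to zero. A diagonal argument yields deterministic $y_n\to\infty$ and $\epsilon_n\to0$, with $0<\epsilon_n\le1$, such that $hG(a_ny_n)\le\epsilon_n$ for large $n$.

\emph{Step 2: the remaining values.} Choose $m$ with $\P(T_m>T)>0$, and choose $M>K_m\vee1$. Put
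\[
\phi_n(x)=\big(\epsilon_n\wedge hG(x)\big)\one\{x>M\},\qquad\Lambda_n'=a_n^\beta\int\phi_n(x)\,x^{-\beta-1}dx .
\]
Since $ha_n^\beta=c_p^{-\alpha}k^{1-\alpha}\to0$,
\[
0\le\Lambda_n(G)-\Lambda_n'\le\beta^{-1}\big(ha_n^\beta G(M)+y_n^{-\beta}\big)\to0 .
\]
Now consider the bounded model obtained from $T_m$. For $x\ge M$ let $z=c_pkx^p$, so that $kz^{-\alpha}=h(a_n/x)^\beta\to0$ uniformly in $x$. A single index with $|\eta_j|^p>z$ forces $\sh_{n,i}>x$. For large $n$, Lemma~\ref{l:bdd}(i) therefore gives
\[
\P_{ik}(\sh_{n,i}>x)\ge1-(1-cz^{-\alpha})^k\ge\tfrac c2\,h\,(a_n/x)^\beta .
\]
By the reversed layer-cake bound, $\sum_i\E_{ik}\phi_n(\sh_{n,i})\ge c'\Lambda_n'$ for a constant $c'>0$. Apply Lemma~\ref{l:freed} with $L=\epsilon_n$, $\lambda=1/2$ and $t=\epsilon_n^{-1/2}$. With probability tending to one,
\[
R_n(M)\ge\sum_i\phi_n(\sh_{n,i})\ge\tfrac12c'\Lambda_n'-2\sqrt{\epsilon_n}.
\]
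The bounded and original models coincide on $\{T_m>T\}$, which has positive probability and is contained in $\Omega_M$. By \eqref{eq:Rn}, $\Lambda_n'\to0$. Hence $\Lambda_n(G)\to0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
Condition (a) says that $a_n$ is bounded. In that case $\Lambda_n(G)\to0$ for every $G$ by dominated convergence, and $k_n/\log(1/\Delta)\to\infty$. Theorem~\ref{th:test}(i), with $G(x)$ the supremum of the class on $[1,x\vee1]\times\mathcal Y$, gives (b). Clearly (b) implies (c).

If (a) fails, choose a subsequence with $a_{n_1}\ge1$ and $a_{n_{l+1}}\ge a_{n_l}+1$. Let $G\ge0$ be continuous, nondecreasing and piecewise linear, with $G(a_{n_l})\ge1/h_{n_l}$. Then $\Lambda_{n_l}(G)\ge1/\beta$, so (c) fails by Theorem~\ref{th:test}(ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mom}]
Splitting the integral at $x=h^{-1/r}$ gives
\[
\Lambda_n(g)\asymp
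\begin{cases}
k^{1-\alpha},&r<\beta,\\
k^{1-\alpha}\log(1/h),&r=\beta,\\
(ha_n^r)^{\beta/r},&r>\beta .
\end{cases}
\]
Since $k^{1-\alpha}\log k\to0$ and $ha_n^r\asymp k^{1-r/p}\Delta^{1-r/\beta}$, the stated conditions follow from Theorem~\ref{th:test}.

For \eqref{eq:bias}, fix a path and take $M$ as in the proof of Theorem~\ref{th:test}(i), with $G=g$. Theorem~\ref{th:gc} gives $\Fh g-\F g=R_n(M)+o(1)$. Let $\xi_{(1)}\ge\xi_{(2)}\ge\cdots$ be the ordered values of $a_n^{-1}\sh_{n,i}\one\{\sh_{n,i}>M\}$, padded with zeros. Theorem~\ref{th:count}(i) gives $\xi_{(l)}\le(C/l)^{1/\beta}$, and the $r$th powers of these bounds are summable. In particular, $R_n(M)=O(ha_n^r)$. This proves \eqref{eq:bias} along any subsequence on which $a_n$ is bounded.

Along a subsequence with $a_n\to\infty$, \eqref{eq:exp} gives
\[
(\sh_{n,i}/a_n)^p=\max_{j\in\cJ_i}|\Delta_j^nX|^p+o(1)\quad\text{uniformly in }i .
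\]
Since $X$ is c\`adl\`ag and $h\to0$, each $\xi_{(l)}$ converges to the $l$th largest value of $|\Delta X_t|$. The extension of the last block contributes $o(ha_n^r)$, because $X$ is continuous at $T$. Dominated convergence gives $R_n(M)/(ha_n^r)\to\sum_{t\le T}|\Delta X_t|^r$. Every subsequence has a further subsequence of one of these two kinds, so \eqref{eq:bias} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:feasible}]
Apply Theorem~\ref{th:path} with $p=r=p_0$ and $k_n=\ell_n$. It shows that the part of $\Delta^{-p_0/\beta}V(\Delta)=\Delta\sum_j|\eta_j|^{p_0}$ coming from complete blocks converges almost surely to $c_{p_0}\int_0^T\sigma_t^{p_0}dt>0$. For $r\in(p_0,\beta)$, H\"older's inequality bounds the remaining part by
\[
h^{1-p_0/r}\Big(\Delta\sum_j|\eta_j|^r\Big)^{p_0/r},
\]
which tends to zero by Lemma~\ref{l:osc}. The same argument applies to the mesh $\ell_n\Delta_n$, which also satisfies \eqref{eq:mesh}. Hence
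\[
\log\{V(\ell_n\Delta)/V(\Delta)\}=(p_0/\beta)\log\ell_n+o(1),
\]
and the claim about $\widehat\beta_n$ follows.

For admissible $(k_n,p_n)$ and large $n$, we have $\widetilde\sigma_n=\rho_n\sh_n$, where $\sh_n$ is computed with $(\beta,p_n)$ and
\[
\rho_n=\big(c_\beta(p_n)/c_{\widehat\beta_n}(p_n)\big)^{1/p_n}\,\Delta^{1/\beta-1/\widehat\beta_n}\to1 .
\]
So Theorem~\ref{th:path} holds for $\widetilde\sigma_n$, and Theorem~\ref{th:gc} and Corollary~\ref{cor:mono} follow as before.

Finally, let $p_n\le p$ eventually, and take a rational $p'\in(0,\liminf p_n)$. Power means increase with the exponent. Hence, for some $A\ge1$ and all large $n$,
\[
A^{-1}\sh_n^{(p')}\le\widetilde\sigma_n\le A\,\sh_n^{(p)},
\]
where the superscript indicates the power index. A change of variables gives $\Lambda_n(G(A\,\cdot))\le A^\beta\Lambda_n(G)\to0$. The proof of Theorem~\ref{th:test}(i), applied to $G(A\,\cdot)$, then shows that
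\[
\int_0^TG(\widetilde\sigma_n)\one\{\widetilde\sigma_n>AM\}\,dt\to0 .
\]
When a positive lower bound for $\widetilde\sigma_n$ is needed, Theorem~\ref{th:count}(ii) at $p'$ supplies it. Lemma~\ref{l:det} completes the proof.
\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Billingsley, P. and Tops\o e, F. (1967). Uniformity in weak convergence. \emph{Z. Wahrsch. Verw. Gebiete} 7, 1--16.

Chen, D., Li, J., Xie, T. and Yan, C. (2026). Glivenko--Cantelli theorems for integrated volatility functionals in pure-jump semimartingales with an application to cryptocurrency markets. arXiv:2609.07301.

Freedman, D. (1973). Another note on the Borel--Cantelli lemma and the strong law, with the Poisson approximation as a by-product. \emph{Ann. Probab.} 1, 910--925.

Gin\'e, E. and Marcus, M. B. (1983). The central limit theorem for stochastic integrals with respect to L\'evy processes. \emph{Ann. Probab.} 11, 58--77.

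Jacod, J. and Protter, P. (2012). \emph{Discretization of Processes}. Springer.

Jacod, J. and Rosenbaum, M. (2013). Quarticity and other functionals of volatility: efficient estimation. \emph{Ann. Statist.} 41, 1462--1484.

Kallenberg, O. (1992). Some time change representations of stable integrals, via predictable transformations of local martingales. \emph{Stochastic Process. Appl.} 40, 199--223.

L\'epingle, D. (1976). La variation d'ordre $p$ des semi-martingales. \emph{Z. Wahrsch. Verw. Gebiete} 36, 295--316.

Li, J., Todorov, V. and Tauchen, G. (2013). Volatility occupation times. \emph{Ann. Statist.} 41, 1865--1891.

Li, J., Todorov, V. and Tauchen, G. (2017). Adaptive estimation of continuous-time regression models using high-frequency data. \emph{J. Econometrics} 200, 36--47.

Li, J. and Xiu, D. (2016). Generalized method of integrated moments for high-frequency data. \emph{Econometrica} 84, 1613--1633.

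Li, J., Zhang, C. and Liu, Y. (2021). Glivenko--Cantelli theorems for integrated functionals of stochastic processes. \emph{Ann. Appl. Probab.} 31, 1914--1943.

McDiarmid, C. (1989). On the method of bounded differences. In \emph{Surveys in Combinatorics}, 148--188. Cambridge University Press.

Mikosch, T. and Ra\v ckauskas, A. (2010). The limit distribution of the maximum increment of a random walk with regularly varying jump size distribution. \emph{Bernoulli} 16, 1016--1038.

Nagaev, S. V. (1979). Large deviations of sums of independent random variables. \emph{Ann. Probab.} 7, 745--789.

Pisier, G. and Xu, Q. (1988). The strong $p$-variation of martingales and orthogonal series. \emph{Probab. Theory Related Fields} 77, 497--514.

Rosi\'nski, J. and Woyczy\'nski, W. A. (1986). On It\^o stochastic integration with respect to $p$-stable motion: inner clock, integrability of sample paths, double and multiple integrals. \emph{Ann. Probab.} 14, 271--286.

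Todorov, V. and Tauchen, G. (2011). Limit theorems for power variations of pure-jump processes with application to activity estimation. \emph{Ann. Appl. Probab.} 21, 546--588.

Todorov, V. and Tauchen, G. (2012). Realized Laplace transforms for pure-jump semimartingales. \emph{Ann. Statist.} 40, 1233--1262.

Woerner, J. H. C. (2007). Inference in L\'evy-type stochastic volatility models. \emph{Adv. in Appl. Probab.} 39, 531--549.

Yan, C., Chen, D. and Li, J. (2026). Nonparametric inference for spot volatility in pure-jump semimartingales. arXiv:2601.18371.

}
\end{document}
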